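# Decoupling Radios from Channels: Near-Maximum (Concurrent) Multiflow in Plane MC-MR Wireless Networks, up to a Small Interference Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**—Traffic in a multi-channel multi-radio (MC-MR) wireless network with $\lambda$ channels must pass two separate tests. It must fit into $\lambda$ copies of the single-channel capacity region, and it must lie in the matching polytope of the radios. We prove that in the plane protocol interference model (bidirectional, or unidirectional with a guard zone) these tests are also sufficient once $\lambda\ge C(\varepsilon,\delta)L$, up to a factor $1-\varepsilon$ in throughput and a factor $1+\delta$ in the interference radii. Here $L$ is the number of binary scales of the links' interference radii. The threshold does not depend on the size or density of the network, or on the numbers of radios. We then give a deterministic combinatorial algorithm for maximum multiflow and maximum concurrent multiflow with any number of channels. Its output is feasible in the given network, and attains $1-\varepsilon$ times the optimum of the network with radii enlarged by $1+\delta$. For fixed $\varepsilon$ and $\delta$, its running time is $2^{O(\min\{\lambda,L\})}$ times a polynomial of fixed degree. This is polynomial whenever the ratio between the radii is polynomially bounded. We also show that the threshold must grow linearly in $L$ and that, under the Gap Exponential Time Hypothesis, the exponent is optimal for maximum multiflow.

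## I. INTRODUCTION

An MC-MR wireless network consists of a set $V$ of nodes, a set $A$ of links, and $\lambda$ identical channels. Node $v$ carries $\tau(v)$ radios, where $1\le\tau(v)\le\lambda$. An interference model specifies the family $\mathcal I$ of *independent* sets, which are the sets of node-disjoint links that may share a channel.

A *configuration* is a tuple $(I_1,\dots,I_\lambda)$ of independent sets such that each node $v$ occurs in at most $\tau(v)$ of them. Up to the naming of radios, this is an independent set of replicated links in the sense of [22]. Its *service vector* is $\sum_j\mathbf 1_{I_j}$. A *link schedule* shares time among configurations. The *capacity region* $\Lambda\subseteq\mathbb R_+^A$ is the convex hull of the service vectors, so it consists of the link flows that can be served in unit time.

Given unicast requests, **Maximum Multiflow (MMF)** asks for a flow of the largest total value, with a schedule of length one that serves it. If request $j$ has a demand $d_j>0$, **Maximum Concurrent Multiflow (MCMF)** asks for such a flow and schedule delivering $\theta d_j$ to every request $j$, with the value $\theta$ as large as possible.

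We use the plane protocol model of [20], [21], [22]. Each *emitting* endpoint $p$ of a link $a$ is the center of a closed disk of radius $r_a(p)>0$. Two links *conflict* if a *listening* endpoint of one lies in a disk of the other, and independent sets are the conflict-free sets. There are two modes for a link $a=(u,v)$.

- **Unidirectional mode**: $u$ emits and $v$ listens. We assume a guard zone: $r_a(u)\ge c|uv|$ for a constant $c>1$.
- **Bidirectional mode**: both endpoints emit and listen, and both radii are at least $|uv|$.

Let $R(a)$ be the largest radius of $a$, and call $s(a)=\lfloor\log_2R(a)\rfloor$ its *scale*. Let $L$ be the number of distinct scales. Then $L=1$ for uniform radii, and $L\le2+\log_2\Delta$ if all radii are within a factor $\Delta$ of each other.

Both flow problems are NP-hard, and they have polynomial-time approximation schemes when $\lambda$ is a constant, under mild geometric conditions [20], [21]. For arbitrary $\lambda$, constant factors were obtained by linear programming in [21]. Wan, Wang, Wang, Wan and Ji [22] obtained nearly the same factors combinatorially, by routing along least interference-cost paths. Their best MC-MR bound is $8(1+\varepsilon)$, for uniform radii in the bidirectional mode. The loss comes from merging radio contention and channel contention into one interference factor.

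This paper keeps the two resources apart. Let $P$ be the convex hull of the vectors $\mathbf 1_I$ with $I\in\mathcal I$. It is the single-channel capacity region. Call $z\in\mathbb Z_+^A$ a *$\tau$-matching* if its sum over the links at each node $v$ is at most $\tau(v)$, and let $Q$ be the convex hull of the $\tau$-matchings. It is the capacity region when channels are unlimited. Every service vector lies in both $\lambda P$ and $Q$, so
$$\Lambda\subseteq\lambda P\cap Q.\tag{1}$$

Separate necessary conditions for radios and channels go back to Kodialam and Nandagopal [12]. Ma [14] showed that capacity is additive over channels when every node has $\lambda$ radios. Kyasanur and Vaidya [13] determined how its order of growth depends on the ratio of channels to radios. We ask how close (1) is to an equality in an individual network. The difficulty is that a schedule respecting the channels and a schedule respecting the radios may group the links in unrelated ways.

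A subscript $\gamma$, as in $\mathcal I_\gamma$, $P_\gamma$ or $opt_\gamma$, refers to the network with all radii multiplied by $\gamma$. For fixed $\varepsilon,\delta\in(0,1]$ we prove the following.

- **Decoupling** (Theorem 3.1). Once $\lambda$ exceeds a constant times $L$,
$$(1-\varepsilon)\,(\lambda P_{1+\delta}\cap Q)\ \subseteq\ \Lambda\ \subseteq\ \lambda P\cap Q .$$
- **Approximation** (Theorem 5.1). For every $\lambda$ and $\tau$, a feasible solution of MMF or MCMF with value at least $(1-\varepsilon)\,opt_{1+\delta}$ can be computed in time $2^{O(\min\{\lambda,L\})}N^{O(1)}$, where $N$ is the input size.
- **Optimality** (Theorem 6.1). The threshold cannot be lowered to $o(L)$. For MMF the exponent cannot be lowered to $o(\min\{\lambda,L\})$ under the Gap Exponential Time Hypothesis (Gap-ETH). With $\delta=0$, decoupling fails, and so does the approximation result unless P = NP.

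The benchmark $opt_{1+\delta}$ is the best throughput among schedules that tolerate a relative error $\delta$ in the radii. It is the analogue of the shrinking model for geometric independent sets [1], [18]. The bounds of [21], [22] are relative to $opt=opt_1$, so the two kinds of guarantee are not comparable on every instance. Corollary 7.2 shows that for small $\delta$ the two benchmarks nearly agree at most scalings of the radii. To our knowledge, no earlier approximation scheme for these problems handles an unbounded number of channels, with or without a margin.

Section II rounds the network to a grid. Section III proves the decoupling theorem, and Section IV treats few channels. Section V gives the flow algorithm, Section VI the lower bounds, and Section VII some applications. Section VIII concludes.

Throughout, $m=|A|$, $\rho=\sum_v\tau(v)$, $x(B)=\sum_{a\in B}x(a)$ and $t_+=\max\{t,0\}$. The input is rational, and $N$ counts $\lambda$ in unary, since a schedule lists its channels. Hidden constants may depend on $c$. For $w\in\mathbb R_+^A$, a configuration with service vector $z$ has *weight* $w\cdot z$. The polytopes $P$, $Q$ and $\Lambda$ are down-closed in $\mathbb R_+^A$.

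## II. PRELIMINARIES

Put $\kappa=1/2$ in the bidirectional mode and $\kappa=(c-1)/(2c)$ in the unidirectional mode.

*Lemma 2.1:* Suppose that $a$ and $b$ do not conflict, and let $R=\max\{R(a),R(b)\}$. Then every endpoint of $a$ is at distance more than $\kappa R$ from every endpoint of $b$. In particular, $a$ and $b$ are node-disjoint.

*Proof:* By symmetry, let $a$ have endpoints $u,v$, where $u$ emits and $r_a(u)=R$.

In the bidirectional mode, an endpoint $p$ of $b$ satisfies $|pu|>R$ and $|pv|>|uv|$. Hence $R<|pv|+|uv|<2|pv|$.

In the unidirectional mode, let $b=(u',v')$. Both links have length at most $R/c$, and $|uv'|>R$. So $|uu'|$ and $|vv'|$ exceed $(1-1/c)R=2\kappa R$. Also $|vu'|>R(b)\ge|u'v'|$, which gives $2\kappa R<|vu'|+|u'v'|<2|vu'|$. ∎

Let $\eta$ be the power of two with $\kappa\delta/24<\eta\le\kappa\delta/12$. An *$s$-cell* is a half-open square of the grid of side $\eta2^s$ through the origin. Any two cells are nested or disjoint. For an endpoint $p$ of $a$, let $C_a(p)$ be the $s(a)$-cell containing $p$. If $p$ emits, let $\bar r_a(p)$ be $r_a(p)$ rounded up to a multiple of $\eta2^{s(a)}$. The *type* of $a$ consists of its scale, its two endpoint cells, and its rounded radii.

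We attach two zones to $a$, both determined by its type.

- $Z^{out}(a)$ is the union of the $s(a)$-cells at distance at most $\bar r_a(p)$ from $C_a(p)$, over the emitting endpoints $p$.
- $Z^{in}(a)$ is the union of the cells $C_a(p)$ over the listening endpoints $p$.

The zone $Z^{out}(a)$ contains the disks of $a$ and both endpoint cells, and hence contains $Z^{in}(a)$. Each of its points is within $r_a(p)+4\eta R(a)$ of some emitting endpoint $p$. Therefore
$$\operatorname{diam}Z^{out}(a)\le4R(a)<8\cdot2^{s(a)}.\tag{2}$$

In the *grid model*, two links conflict if the out-zone of one meets the in-zone of the other. We write $\mathcal I^\circ$, $P^\circ$, $\Lambda^\circ$ and $opt^\circ$ for the objects of this model.

*Lemma 2.2:* $\mathcal I_{1+\delta}\subseteq\mathcal I^\circ\subseteq\mathcal I$.

*Proof:* The zones contain the disks and the listening endpoints, which gives the second inclusion.

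For the first, suppose that $Z^{out}(a)$ meets $Z^{in}(b)$, and let $R=\max\{R(a),R(b)\}$. Then $|pp'|\le r_a(p)+6\eta R$ for an emitting endpoint $p$ of $a$ and a listening endpoint $p'$ of $b$. If $\{a,b\}\in\mathcal I_{1+\delta}$, then $r_a(p)<|pp'|/(1+\delta)$, and $R<|pp'|/\kappa$ by Lemma 2.1. So
$$|pp'|<\left(\frac1{1+\delta}+\frac\delta2\right)|pp'|\le|pp'|,$$
a contradiction. ∎

Section III needs only the following property of the grid model. Consider any family of independent sets that is closed under taking subsets, together with a partition of $A$ into types. We call the family *$\chi$-typed* if:

- **(T1)** an independent set has at most one link of each type, and stays independent when a link is replaced by another of the same type;
- **(T2)** the types are colored with $\chi$ colors so that any set of links with distinct types of one color is independent.

*Lemma 2.3:* $\mathcal I^\circ$ is $\chi$-typed with $\chi=O(L/\delta^6)$, by a greedy coloring.

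*Proof:* Property (T1) holds because the zones depend only on the type and $Z^{in}(a)\subseteq Z^{out}(a)$.

Fix a link $a$ and a scale $t\ge s(a)$. If a link $b$ of scale $t$ conflicts with $a$ in the grid model, their out-zones meet. By (2), both endpoint cells of $b$ then lie within $16\cdot2^t$ of a fixed endpoint of $a$. This leaves $O(\eta^{-2})$ choices for each cell and $O(\eta^{-1})$ for each rounded radius. So each type conflicts with $O(L\eta^{-6})$ types of equal or larger scale. Coloring the types greedily in order of decreasing scale gives (T2). ∎

## III. DECOUPLING RADIOS FROM CHANNELS

This section establishes two theorems. The second involves no geometry.

*Theorem 3.1:* There is a constant $C$, depending only on the mode and on $c$, such that for all $\varepsilon,\delta\in(0,1]$ and $\lambda\ge CL/(\varepsilon^3\delta^6)$,
$$(1-\varepsilon)(\lambda P_{1+\delta}\cap Q)\subseteq\Lambda\subseteq\lambda P\cap Q.$$

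*Theorem 3.2:* Suppose that the independent sets form a $\chi$-typed family, $k\ge3$ is an integer, and $\lambda\ge2k^3\chi$. Then
$$(1-3/k)(\lambda P\cap Q)\subseteq\Lambda .$$
Moreover, suppose that we are given the colored types, a weight $w\in\mathbb R_+^A$, and a vector $x$, with $x/\lambda$ written as a convex combination of independent sets and $x$ as a convex combination of $\tau$-matchings. Then a configuration of weight at least $(1-3/k)\,w\cdot x$ can be found in polynomial time.

The proof lets the radios decide which links transmit. The channels only decide which types are offered a place on each channel. The two choices are made separately, and they fit together if their counts nearly agree on each type. Grouping items into interchangeable types is familiar from bin packing [11]. Here the types are unboundedly many and share radios, so we control all the counts through one quadratic form.

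Fix $w$ and $x\in\lambda P\cap Q$. We may assume $w\cdot x>0$. Put $\tilde x=(1-1/k)x$. List the links of each type as $a_1,\dots,a_p$ by nonincreasing weight. Call $U=\{a_1,\dots,a_i\}$ a *prefix*, and give it the coefficient $\omega_U=w(a_i)-w(a_{i+1})\ge0$, where $w(a_{p+1})=0$. Summing over the prefixes of all types, we have $w\cdot d=\sum_U\omega_Ud(U)$ for every $d\in\mathbb R^A$. Define
$$\langle d,d'\rangle=\sum_U\omega_U\,d(U)\,d'(U),\qquad\|d\|^2=\langle d,d\rangle .$$

We begin with the channels.

*Lemma 3.3:* One can find independent sets $I_1,\dots,I_\lambda$ such that $\sigma=\sum_j\mathbf 1_{I_j}$ satisfies $\|\sigma-\tilde x\|^2\le w\cdot\tilde x$.

*Proof:* Mixing the given combination with the empty set gives a random independent set $I$ with $\mathbb E\,\mathbf 1_I=\tilde x/\lambda$. By (T1), $|I\cap U|\in\{0,1\}$ for each prefix, so $\|\mathbf 1_I\|^2=w(I)$. For any fixed vector $d$, it follows that
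$$\mathbb E\,\|d+\mathbf 1_I-\tilde x/\lambda\|^2\le\|d\|^2+\mathbb E\,\|\mathbf 1_I\|^2=\|d\|^2+w\cdot\tilde x/\lambda .$$
Choose $I_j$ from the support of $I$ to minimize $\|\sum_{i\le j}(\mathbf 1_{I_i}-\tilde x/\lambda)\|^2$, for $j=1,\dots,\lambda$ in turn. Each step adds at most $w\cdot\tilde x/\lambda$. ∎

For the radios, form the multigraph whose vertices are the $\rho$ radios. For each link $a=(u,v)$, it has an edge labeled $a$ between every radio of $u$ and every radio of $v$. For an edge set $X$, let $z_X\in\mathbb Z_+^A$ count its labels. The $\tau$-matchings are exactly the vectors $z_M$ of the matchings $M$.

We move between matchings along short alternating segments. Chekuri, Vondrák and Zenklusen [7] used such segments to round fractional matchings with concentration, and [16] studies matchings with a bound on each edge class. We use the segments in a deterministic local search.

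*Lemma 3.4:* For matchings $M$ and $M'$, one can list at most $k\rho$ pairs $(X,Y)$, with $X\subseteq M$, $Y\subseteq M'$ and $|X|,|Y|\le k$, such that:

1. no edge of $Y$ shares a vertex with an edge of $M\setminus X$;
2. each edge of $M$ lies in exactly $k$ of the sets $X$;
3. each edge of $M'$ lies in exactly $k-1$ of the sets $Y$.

*Proof:* Regard a common edge of $M$ and $M'$ as a cycle of length two. The two matchings then form disjoint alternating paths and cycles. In a component with $p\ge1$ edges of $M'$, call these edges $e_1,\dots,e_p$ in order. Take the following sets $Y$, keeping repetitions.

- For a path, take $\{e_i,\dots,e_{i+k-2}\}$ for $3-k\le i\le p$, ignoring indices outside $1,\dots,p$.
- For a cycle with $p\ge k$, take the $p$ sets of $k-1$ cyclically consecutive edges.
- For a cycle with $p<k$, take $\{e_1,\dots,e_p\}$ exactly $k-1$ times.

This gives property 3. Pair each $Y$ with the set $X$ of edges of $M$ that touch it. Then property 1 holds, and $|X|\le|Y|+1\le k$.

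An edge $e\in M$ touches at most two edges of $M'$, and these are consecutive. So $e$ lies in at most $k$ sets $X$. Add copies of $(\{e\},\emptyset)$ until property 2 holds. No pair is empty, so there are at most $k(|M|+|M'|)\le k\rho$ pairs. ∎

Define the potential
$$\Phi(z)=w\cdot z-\frac{\|z-\tilde x\|^2}{4k^2}.$$

*Lemma 3.5:* One can find a $\tau$-matching $z$ with $\Phi(z)\ge(1-1/k)\,w\cdot\tilde x$.

*Proof:* Suppose that $z=z_M$ violates the bound. The given combination provides a random matching $M'$ with $\mathbb E\,z_{M'}=x$. Each pair of Lemma 3.4 yields a matching $(M\setminus X)\cup Y$ with vector $z+d$, where $d=z_Y-z_X$. Its gain is
$$\Phi(z+d)-\Phi(z)=w\cdot d+\frac{\langle\tilde x-z,d\rangle}{2k^2}-\frac{\|d\|^2}{4k^2}.$$
Since $d(U)^2\le k\,(z_X(U)+z_Y(U))$, we have $\|d\|^2\le k\,w\cdot(z_X+z_Y)$. Summing over the pairs and using properties 2 and 3,
$$\mathbb E\sum d=(k-1)x-kz=k(\tilde x-z),\qquad\mathbb E\sum\|d\|^2\le k^2\,w\cdot(z+\tilde x).$$
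The expected sum of the gains is therefore at least
$$\begin{aligned}
&\left(k-\tfrac14\right)w\cdot\tilde x-\left(k+\tfrac14\right)w\cdot z+\frac{\|z-\tilde x\|^2}{2k}\\
&\qquad\ge\left(k-\tfrac14\right)w\cdot\tilde x-\left(k+\tfrac14\right)\Phi(z)\ \ge\ \tfrac12\,w\cdot\tilde x .
\end{aligned}$$
The last step uses $\Phi(z)<(1-1/k)\,w\cdot\tilde x$. So for some $M'$ in the support, some pair gains at least $w\cdot\tilde x/(2k\rho)$. We find it by inspection and update $M$.

Start from $M=\emptyset$. By (T1), $\tilde x(U)\le\lambda$ for every prefix, so $\Phi(0)\ge-\lambda\,w\cdot\tilde x$. The bound is thus reached after $O(k\rho\lambda)$ updates. ∎

*Proof of Theorem 3.2:* Take $I_1,\dots,I_\lambda$ and $\sigma$ from Lemma 3.3, and $z$ from Lemma 3.5. Create $\lambda+2k^2\chi$ provisional channels as follows. For $j\le\lambda$, channel $j$ offers one *seat* to each type occurring in $I_j$. For each color, $2k^2$ further channels each offer one seat to every type of that color. A type $T$ has $\sigma(T)+2k^2$ seats in total.

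Regard $z$ as a multiset of links. Within each type, seat its members in the listed order until the members or the seats run out. By (T1) and (T2), every channel receives an independent set. The radio constraints hold because $z$ is a $\tau$-matching.

We use the inequality $(t-b)_+\le t^2/(4b)$, valid for all real $t$ and $b>0$. For a prefix $U$ of $T$, the number of seated members in $U$ is
$$\min\{z(U),\sigma(T)+2k^2\}\ \ge\ z(U)-\big(z(U)-\sigma(U)-2k^2\big)_+\ \ge\ z(U)-\frac{(z(U)-\sigma(U))^2}{8k^2}.$$
Multiply by $\omega_U$ and sum. As $\|z-\sigma\|^2\le2\|z-\tilde x\|^2+2\|\sigma-\tilde x\|^2$, the seated weight is at least
$$\Phi(z)-\frac{\|\sigma-\tilde x\|^2}{4k^2}\ \ge\ \left(1-\frac1k-\frac1{4k^2}\right)w\cdot\tilde x\ \ge\ \left(1-\frac2k\right)w\cdot x .$$

Keep the $\lambda$ heaviest provisional channels. They carry a fraction at least $\lambda/(\lambda+2k^2\chi)\ge1-1/k$ of this weight. They therefore form a configuration of weight at least $(1-3/k)\,w\cdot x$. All steps take polynomial time.

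Finally, $\Lambda$ is convex and down-closed. If $(1-3/k)x$ were outside $\Lambda$, some $w\ge0$ would strictly separate it from $\Lambda$, contradicting what we just proved. ∎

*Proof of Theorem 3.1:* Apply Theorem 3.2 to the grid model, with $k=\lceil3/\varepsilon\rceil$ and $\chi$ from Lemma 2.3. By Lemma 2.2,
$$(1-\varepsilon)(\lambda P_{1+\delta}\cap Q)\subseteq(1-3/k)(\lambda P^\circ\cap Q)\subseteq\Lambda^\circ\subseteq\Lambda .$$
The other inclusion is (1). ∎

## IV. NETWORKS WITH FEW CHANNELS

Below the decoupling threshold, $\lambda$ may still be of order $L$. A running time of $N^{O(\lambda)}$ would then be superpolynomial even for polynomially bounded $\Delta$. The next theorem removes $\lambda$ from the exponent of $N$.

*Theorem 4.1:* Given $w\in\mathbb R_+^A$ and an integer $k\ge1$, a configuration of the grid model with at least $1-1/k$ times the maximum weight can be found deterministically in time $2^{O(\lambda k^3/\delta^2)}$ times a polynomial in the input size.

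The proof uses dynamic programming over shifted grids [10], with the odd shifts of Chan [6]. A radio may be wanted by links of many scales, and remembering which radios are taken would be too expensive. We remember only their hash values, in the spirit of color-coding [2].

An *item* consists of a link $a$, a radio at each endpoint, and a channel $j$. It has weight $w(a)$ and scale $s(a)$. Let $\varphi$ map the radios to $8k\lambda$ hash values. The item places the following *marks*:

- $(j,out)$ on $Z^{out}(a)$, and $(j,in)$ on $Z^{in}(a)$;
- for each endpoint $p$, the hash value of its radio at $p$ on $C_a(p)$.

Two items *clash* if some point receives $(j,out)$ from one and $(j,in)$ from the other, or the same hash value from both. Items sharing a radio clash. So do items on one channel whose links are equal or conflict in the grid model. Hence every clash-free set of items is a configuration of the grid model.

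Let $q=4k+1$, let $S$ be the largest scale, and let $i\in\{0,\dots,q-1\}$. An *$s$-box* is a half-open square of the grid of side $8q2^s$ through the point $(8i2^S,8i2^S)$. Any two boxes are nested or disjoint. An item with link $a$ *fits* if $Z^{out}(a)$ lies in one $s(a)$-box, which is then its *home*.

Draw $i$ uniformly. Draw $\varphi$ from a family of polynomial size in which any two distinct radios collide with probability at most $1/(8k\lambda)$. Such a family is given in [5].

*Lemma 4.2:* For some $i$ and $\varphi$, there is a clash-free set of fitting items with at least $1-1/k$ times the maximum weight.

*Proof:* Write an optimal configuration as a set $O$ of radio-disjoint items. Delete each item that does not fit, or that clashes with another item of $O$ of equal or larger scale. The remaining set is clash-free. It suffices to show that an item $e$, with link $a$ of scale $s$, is deleted with probability at most $1/k$.

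The vertical lines bounding the $s$-boxes have abscissas $8\cdot2^s(i2^{S-s}+qt)$ with $t\in\mathbb Z$. Since $q$ is odd, each multiple of $8\cdot2^s$ occurs for exactly one $i$. By (2), at most one such multiple lies in the horizontal span of $Z^{out}(a)$. The same holds vertically. So $e$ fails to fit with probability at most $2/q\le1/(2k)$.

Two items of $O$ can clash only through hash values. If an endpoint cell of equal or larger scale meets $C_a(p)$, it contains $p$. On each channel, at most one link of $O$ has an endpoint cell containing $p$. Indeed, two such links $b,b'$ would have endpoints within $2\sqrt2\,\eta\max\{R(b),R(b')\}$ of each other, contrary to Lemmas 2.1 and 2.2.

Thus each of the two radios of $e$ is compared with at most $2\lambda$ other radios. A collision has probability at most $4\lambda/(8k\lambda)=1/(2k)$. ∎

*Proof of Theorem 4.1:* For every $i$ and $\varphi$, we compute a heaviest clash-free set of fitting items. The homes form a forest under inclusion, and the marks of an item lie inside its home.

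A *state* $\psi$ of a home $B$ of scale $s$ assigns a set of marks to each $s$-cell meeting $B$. There are $O(q^2/\eta^2)$ such cells and $O(k\lambda)$ marks, so there are $2^{O(\lambda k^3/\delta^2)}$ states.

Let $e_1,\dots,e_p$ be the items with home $B$. Let $F(B,t,\psi)$ be the largest weight of a clash-free set that has no clash with the marks of $\psi$, and that consists of items among $e_t,\dots,e_p$ and items with homes strictly inside $B$. Then
$$F(B,t,\psi)=\max\{F(B,t+1,\psi),\ w(e_t)+F(B,t+1,\psi+e_t)\}.$$
Here $\psi+e_t$ adds the marks of $e_t$, and the second option is allowed only if $e_t$ does not clash with $\psi$.

The children $B'$ of $B$ are disjoint, so
$$F(B,p+1,\psi)=\sum_{B'}F(B',1,\psi|_{B'}).$$
In $\psi|_{B'}$, each cell inherits the marks of the unique $s$-cell containing it.

The optimum is the sum of $F(B,1,\emptyset)$ over the roots $B$. The numbers of items, homes and pairs $(i,\varphi)$ are polynomial, and Lemma 4.2 completes the proof. ∎

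With $\lambda=1$ and $\tau\equiv1$, Theorem 4.1 finds a nearly heaviest member of $\mathcal I^\circ$.

## V. MAXIMUM (CONCURRENT) MULTIFLOW

*Theorem 5.1:* For all $\varepsilon,\delta\in(0,1]$ and all $\lambda$ and $\tau$, the deterministic algorithm $\mathbf{DF}(\varepsilon,\delta)$ below returns a feasible solution of MMF or MCMF with value at least $(1-\varepsilon)\,opt_{1+\delta}$. Its running time is
$$2^{O(\min\{\lambda,L\}/(\varepsilon^6\delta^8))}\,N^{O(1)},$$
where the degree of the polynomial is an absolute constant.

We treat both problems together. We may assume that every request has a path, and that $\sum_jd_j=1$ for MCMF. For MMF, a *unit flow* sends one unit along a simple path of one request. For MCMF, it sends $d_j$ along one simple path of each request $j$. We identify a unit flow with its link flow $f\in[0,1]^A$, while retaining its paths.

For link prices $y\ge0$, shortest-path computations give a cheapest unit flow $f$. If $x^*$ is the link flow of an optimal solution in the grid model, then
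$$y\cdot x^*\ge opt^\circ\,(y\cdot f).\tag{3}$$
Also $1/m\le opt^\circ\le m\lambda$, where the lower bound comes from serving the links one at a time.

Set $k=\lceil7/\varepsilon\rceil$, $\zeta=1/(km)$, $W=m\lambda$ and $J=2m(W/\zeta)^2$. As in [22], we route along a sequence of cheapest paths. We update the prices by the additive rule of Blackwell [4], which is also the queue dynamics behind max-weight scheduling [19].

A *run* starts from the price vector $y_1=0$. In each round $t=1,\dots,J$, it computes a vector $g_t$ and sets $y_{t+1}=(y_t+g_t)_+$. The run *succeeds* if $y_t\cdot g_t\le0$ in every round.

*Lemma 5.2:* Suppose that the vectors $g_t$ have at most $2m$ coordinates, all in $[-W,W]$. In a successful run, every coordinate of $\frac1J\sum_tg_t$ is at most $\zeta$.

*Proof:* In the Euclidean norm, $|y_{t+1}|^2\le|y_t+g_t|^2\le|y_t|^2+2mW^2$. So $|y_{J+1}|\le W\sqrt{2mJ}=\zeta J$. By induction, $\sum_tg_t\le y_{J+1}$ coordinatewise. ∎

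Table I outlines the algorithm. It works in the grid model, with $\chi$ from Lemma 2.3, and says that there are *many channels* if $\lambda\ge2k^3\chi$. In that case each link has two prices, $y'$ for the channels and $y''$ for the radios.

| Algorithm $\mathbf{DF}(\varepsilon,\delta)$ |
|---|
| **Flow Phase.** For each multiple $\theta$ of $\zeta$ in $[0,W]$, perform a run with the following rounds. |
| *Few channels:* $f_t\leftarrow$ a cheapest unit flow for $y_t$; $z_t\leftarrow$ the service vector given by Theorem 4.1 for $y_t$; $g_t\leftarrow\theta f_t-z_t$. |
| *Many channels,* with $y_t=(y'_t,y''_t)$: $f_t\leftarrow$ a cheapest unit flow for $y'_t+y''_t$; $I_t\leftarrow$ the independent set given by Theorem 4.1 on one channel for $y'_t$; $z_t\leftarrow$ a heaviest $\tau$-matching for $y''_t$; $g_t\leftarrow(\theta f_t-\lambda\mathbf 1_{I_t},\ \theta f_t-z_t)$. |
| Keep the successful run with the largest $\theta$, and let $x\leftarrow\frac\theta J\sum_tf_t$. |
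| **Link-Scheduling Phase.** |
| *Few channels:* give time $1/J$ to the configuration of each $z_t$. |
| *Many channels:* let $\bar x$ be the coordinatewise minimum of $\frac\lambda J\sum_t\mathbf 1_{I_t}$ and $\frac1J\sum_tz_t$. Perform a new run with $g_t=(1-3/k)\bar x-\hat z_t$, where $\hat z_t$ is the service vector given by Theorem 3.2 for $\bar x$ and the current prices. Give time $1/J$ to the configuration of each $\hat z_t$. |
| *Both cases:* add time $2\zeta$ for each link alone. |
| **Scaling Phase.** Output the flow $(1-3/k)x$ and the schedule, both divided by $1+2/k$. |

TABLE I. Outline of the algorithm $\mathbf{DF}(\varepsilon,\delta)$.

*Proof of Theorem 5.1:* We first show that every run of the Flow Phase with $\theta\le(1-1/k)\,opt^\circ$ succeeds. With few channels, $x^*\in\Lambda^\circ$ and (3) give
$$y_t\cdot z_t\ge(1-1/k)\,y_t\cdot x^*\ge\theta\,y_t\cdot f_t .$$
With many channels, $x^*\in\lambda P^\circ\cap Q$ and (3) give
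$$\lambda y'_t(I_t)+y''_t\cdot z_t\ge(1-1/k)(y'_t+y''_t)\cdot x^*\ge\theta\,(y'_t+y''_t)\cdot f_t .$$
In both cases $y_t\cdot g_t\le0$. The selected flow $x$ therefore has value
$$\theta\ge(1-1/k)\,opt^\circ-\zeta\ge(1-2/k)\,opt^\circ .$$

Next we show that the $J$ main configurations serve at least $(1-3/k)x(a)-2\zeta$ on every link $a$. With few channels, they serve at least $x(a)-\zeta$ by Lemma 5.2.

With many channels, Lemma 5.2 gives $\bar x(a)\ge x(a)-\zeta$. The vector $J\bar x$ is integral. Deleting surplus copies of links from the $z_t$ writes $\bar x$ as an average of $\tau$-matchings. Listing each $I_t$ exactly $\lambda$ times and deleting surplus links writes $\bar x/\lambda$ as an average of independent sets. So Theorem 3.2 applies, and its guarantee says exactly that the new run succeeds. By Lemma 5.2, the service of $a$ is at least
$$(1-3/k)\bar x(a)-\zeta\ge(1-3/k)x(a)-2\zeta .$$

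The added single-link slots cover the deficit and take total time $2m\zeta=2/k$. After scaling, the schedule has length one and serves the output flow. By Lemma 2.2 it is valid in the given network, and the value of the flow is at least
$$\frac{(1-2/k)(1-3/k)}{1+2/k}\,opt^\circ\ge(1-7/k)\,opt^\circ\ge(1-\varepsilon)\,opt_{1+\delta}.$$

Finally, the numbers of runs and rounds are polynomial in $N$ and $k$. Within a run, all $g_t$ have a common denominator of polynomial bit length, so the prices have polynomial bit length. A heaviest $\tau$-matching is a maximum-weight matching on the radios, which can be found in polynomial time [9]. Theorem 4.1 is called either with one channel or with $\lambda<2k^3\chi$ channels. In both cases the number of channels is $O(k^3\delta^{-6}\min\{\lambda,L\})$, and the stated time follows. ∎

## VI. LOWER BOUNDS

Gap-ETH [8], [15] asserts that, for suitable constants, no $2^{o(n)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a constant fraction of the clauses.

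*Theorem 6.1:* There is an absolute constant $\varepsilon_0>0$ for which the following hold, even with one radio and one interference radius per node.

1. Let $\delta=1/4$, in either mode. For arbitrarily large $L$, there are networks with $\lambda\ge L$ and $(1-\varepsilon_0)(\lambda P_{1+\delta}\cap Q)\not\subseteq\Lambda$. Finding a feasible solution of MMF with value at least $(1-\varepsilon_0)\,opt_{1+\delta}$ is NP-hard. Under Gap-ETH, it cannot be done in time $2^{o(\min\{\lambda,L\})}N^{O(1)}$.
2. Let $\delta=0$, in the bidirectional mode with uniform radii. The same inclusion fails for arbitrarily large $\lambda$, and the same task is NP-hard.

Let $H$ be a graph on vertices $1,\dots,h$, with maximum degree at most four and independence number $\alpha(H)$. We build a network from $H$.

Create one *hub* node for each edge of $H$, shared by its two ends. Add private hubs so that every vertex has exactly four hubs. Each vertex $i$ also gets four *port* nodes. Four *spoke* links go from its hubs to its ports, one to one. Two *rim* links pair up its ports. Every node has one radio, and the endpoints of every link form a request.

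We require the following conflict pattern:

> (∗) The two rim links of a vertex do not conflict, and every other pair of links conflicts.

*Lemma 6.2:* In either mode, (∗) can be realized with $L=h+1$ so that it persists when the radii are multiplied by $5/4$. In the bidirectional mode, it can also be realized with uniform radii. Both networks have size polynomial in $h$.

*Proof:* For the first network, read $c=1$ in the bidirectional mode, and let $\xi=\min\{1/10,1/c\}$. Put the hubs within $\xi$ of the origin, with radius $2c4^h$. Put the ports of one rim link of $i$ within $\xi$ of $(4^i,0)$, and those of the other within $\xi$ of $(-4^i,0)$. These four ports get radius $\frac32\,4^i$. All links satisfy the length conditions of the model.

Every hub disk contains all nodes, so a spoke conflicts with every other link. A port disk of $i$ contains all ports of $j<i$, since $\frac54\,4^i+2\xi\le\frac32\,4^i$. The two rim links of $i$ are at distance at least $2\cdot4^i-2\xi>\frac54\cdot\frac32\,4^i$. This proves the first claim.

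For the second network, take the rational unit vectors
$$o_i=\left(\frac{h^2-i^2}{h^2+i^2},\ \frac{2hi}{h^2+i^2}\right).$$
They lie in one quadrant, and their angles differ by at least $1/h$. So any two non-antipodal points among the $\pm o_i$ are within $2\cos\frac1{2h}\le2-\frac1{5h^2}$ of each other. Put the hubs at the origin and the two rim links of $i$ at $o_i$ and $-o_i$, displacing each node by at most $1/(40h^2)$. The common radius $2-1/(10h^2)$ gives (∗). ∎

*Lemma 6.3:* Under (∗), the optimum of MMF satisfies $opt\le(\lambda+3h+\alpha(H))/2$. If $\lambda=h+3q$ and $\alpha(H)\ge q$, then $opt\ge2h+2q$.

*Proof:* The value of a flow is at most its total link flow, and every link is a request. So $opt$ is the largest number of links in a configuration.

Suppose that a configuration uses $n_i$ links of vertex $i$, on $\lambda_i$ channels. By (∗), $\sum_i\lambda_i\le\lambda$. If both rim links of $i$ are used, they occupy all its ports, and $2n_i-\lambda_i\le3$. Otherwise $\lambda_i=n_i$, so $2n_i-\lambda_i=n_i$. This is at most $3$ unless all four spokes are used, in which case it is $4$.

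The vertices using four spokes are independent in $H$, because each hub has one radio. Summing over $i$ gives $2\,opt-\lambda\le3h+\alpha(H)$.

For the second claim, use all spokes of $q$ independent vertices and both rim links of every other vertex. This places $2h+2q$ links on $4q+(h-q)$ channels. ∎

*Proof of Theorem 6.1:* Use the first network of Lemma 6.2 for part 1, and the second for part 2. In each case $P_{1+\delta}=P$ and $opt_{1+\delta}=opt$.

For the failure of decoupling, let $h$ be a multiple of ten, let $H$ consist of $h/5$ copies of $K_5$, and let $\lambda=5h/2$. In each copy, pair the ports along an Euler tour, so that each passage through a vertex corresponds to a rim link. Ignoring directions, the links of each copy form a cycle of length $30$.

The vector $x\equiv1/2$ is thus an average of two matchings, and $x\in Q$. It is also half the sum of $5h$ independent sets, namely the $h$ rim pairs and the $4h$ single spokes. So $x\in\lambda P$. However, $x(A)=3h$, while Lemma 6.3 gives $opt\le2.85h$. Hence $(1-\varepsilon_0)x\notin\Lambda$ whenever $\varepsilon_0<1/20$.

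For the hardness, we use the following standard fact. There is a constant $\beta>0$ such that, given $H$ of maximum degree at most four and $q\le h$, it is NP-hard to distinguish $\alpha(H)\ge q$ from $\alpha(H)\le q-\beta h$. This follows from the PCP theorem [3] and the reductions from MAX 3SAT in [17, Ch. 13]. Those reductions have linear size, so under Gap-ETH the distinction cannot be made in time $2^{o(h)}$.

Take $\lambda=h+3q\le4h$. By Lemma 6.3, the two cases give $opt\ge2h+2q$ and $opt\le2h+2q-\beta h/2$, respectively. Since $2h+2q\le4h$, a solution within a factor $1-\varepsilon_0$ distinguishes them whenever $\varepsilon_0<\beta/8$. As $\min\{\lambda,L\}=\Theta(h)$ in part 1, the theorem holds with $\varepsilon_0=\min\{1/21,\beta/9\}$. ∎

## VII. APPLICATIONS

Since $L\le2+\log_2\Delta$, Theorem 5.1 has the following consequence.

*Corollary 7.1:* Fix $\varepsilon,\delta\in(0,1]$, and suppose that the ratio $\Delta$ between the interference radii is polynomially bounded. For any numbers of channels and radios, feasible solutions of MMF and MCMF with value at least $(1-\varepsilon)\,opt_{1+\delta}$ can be found in polynomial time. If $\Delta$ is bounded by a constant, the time is $2^{\mathrm{poly}(1/\varepsilon,1/\delta)}N^{O(1)}$.

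The margin is costly only when the capacity drops sharply just above the given radii. In any network, this happens at few scalings of the radii.

*Corollary 7.2:* For every instance of MMF or MCMF, the inequality $opt_{(1+\delta)\gamma}\ge(1-\varepsilon)\,opt_\gamma$ holds for all $\gamma\in[1,2]$ outside a finite union of intervals of total length $O(\delta\log(2L)/\varepsilon)$. At every other $\gamma$, the algorithm run with the radii multiplied by $\gamma$ attains at least $1-2\varepsilon$ times the true optimum $opt_\gamma$.

*Proof:* Let $a\in I\in\mathcal I$ and $t\ge s(a)$. A link of $I$ of scale $t$ that conflicts with $a$ at $\gamma=4$ has an endpoint within $8\cdot2^t$ of an endpoint of $a$. By Lemma 2.1 and an area bound, there are $O(1)$ such links. Greedy coloring by decreasing scale therefore splits $I$ into $D=O(L)$ members of $\mathcal I_4$. Applying this on every channel gives $opt_1\le D\,opt_4$.

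The function $G(t)=\ln opt_{e^t}$ is nonincreasing and has finitely many steps. With $\delta'=\ln(1+\delta)$,
$$\int_0^{\ln2}\big(G(t)-G(t+\delta')\big)\,dt\le\delta'\,\big(G(0)-G(\ln4)\big)\le\delta\ln D .$$
The integrand exceeds $\varepsilon$ whenever $\gamma=e^t$ is exceptional. So the exceptional values of $\gamma$ have total length at most $2\delta\ln D/\varepsilon$. The last claim follows from Theorem 5.1. ∎

Kyasanur and Vaidya [13] found that a random network with logarithmically many channels keeps its order of capacity with a single radio per node. Decoupling gives a related statement for individual networks, with a loss of only $1-\varepsilon$.

*Corollary 7.3:* Let $\lambda$ satisfy the bound of Theorem 3.1. Suppose that a single-channel schedule serves $x\in P_{1+\delta}$ and keeps each node $v$ busy for at most a fraction $2\tau(v)/(3\lambda)$ of the time. Then $(1-\varepsilon)\lambda x\in\Lambda$.

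*Proof:* By Edmonds' theorem [9], a vector $z\ge0$ lies in $Q$ if and only if it meets the node constraints and its sum over the links inside each $V'\subseteq V$ is at most $\lfloor\tau(V')/2\rfloor$. For $z=\lambda x$, the node constraints hold and this sum is at most $\tau(V')/3$. That is at most $\lfloor\tau(V')/2\rfloor$ when $|V'|\ge2$, and smaller sets contain no link. So $\lambda x\in\lambda P_{1+\delta}\cap Q$, and Theorem 3.1 applies. ∎

## VIII. CONCLUSION

Up to an arbitrarily small loss in throughput and in interference radius, a plane MC-MR network with enough channels is described by its single-channel capacity region and a matching polytope. In the worst case, the number of channels needed is of order $L$. Together with a dynamic program below this threshold, this yields near-maximum multiflows for every number of channels, relative to the same margin. For MMF, the exponent of the running time is optimal under Gap-ETH.

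The constants are large. The threshold $CL/(\varepsilon^3\delta^6)$ far exceeds the channel counts of present systems, and the best dependence on $\varepsilon$ and $\delta$ remains open. Theorem 3.2 uses neither geometry nor pairwise conflicts, so it applies to any other interference model for which (T1) and (T2) can be established.
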